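# Tight Iteration Bounds for Methods Based on the Affine Scaling and Centering Directions in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Many interior point methods move along combinations of the affine scaling direction $d_{\rm AF}$ and the centering direction $d_{\rm C}$, and Tsuchiya and Tanabe showed that suitable combinations converge quadratically near the optimal vertex. Here the best worst-case performance of all such combinations is determined up to a constant factor, for methods started at the analytic center and run in exact arithmetic. For $n\ge3$ variables and $m\ge 2n$ constraints, an explicit nondegenerate problem is given on which the relative gap after $N\le n$ steps is at least $\frac14(1-N/n)e^{-8N/\sqrt m}$. The coefficients may be chosen with full knowledge of the solution, all earlier directions may be reused, and no neighborhood of the central path is imposed. The worst-case number of steps needed for relative gap $\varepsilon\le1/2$ is $\Theta(\min\{n,\sqrt m\ln(1/\varepsilon)\})$. The lower bound extends to primal-dual and reweighted methods that treat constraints with identical histories alike. Versions are proved for such methods with exact leverage scores (when $m=2n$), and for deterministic algorithms that access the constraints only through slacks and the gradient and Hessian of the logarithmic barrier.

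## 1. Introduction

Yamashita [24] noticed that his projective method and the method of Iri and Imai [9] move in the plane spanned by $d_{\rm AF}$ and $d_{\rm C}$. The same is true of the affine scaling method, the logarithmic barrier method and Renegar's method [19]; see [7, 8]. Tsuchiya and Tanabe [22] studied this pair near a unique optimal solution. They proved that both the iteration by $-d_{\rm C}$ and Iri and Imai's method converge quadratically, even at a degenerate vertex.

These results hold in a neighborhood of unspecified size. Outside it, the standard guarantee is Renegar's rate $1-\Theta(1/\sqrt m)$ per step. One may ask whether better coefficients, or the reuse of old directions, could carry some of the fast local behavior over to the whole run. We show that in the worst case they cannot, until the number of steps is comparable to the dimension.

Let $n\ge3$, $m\ge2n$ and $0<\varepsilon\le1/2$. All methods start at the analytic center and use exact arithmetic, and the gap is measured relative to its initial value. Our results are as follows.

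(1) On one explicit problem, depending only on $n$ and $m$, every method that stays in the span of the computed vectors $d_{\rm AF}$ and $d_{\rm C}$ needs at least $\min\{n/4,\ \sqrt m\ln(1/\varepsilon)/24\}$ steps to reach gap $\varepsilon$. On every problem with a bounded feasible region, $\min\{n,\ 22\sqrt m\ln(1/\varepsilon)\}$ suitably chosen steps are enough.

(2) For $m=2n\ge800$, a rule that moves in the plane of the two vectors can halve the gap throughout a sublevel set of this problem only if the level is $e^{-\Omega(\sqrt n)}$. This limits the regions of quadratic convergence in [22].

(3) The lower bound in (1) also holds for the number of rounds of weighted least squares computations, provided that constraints with identical histories are treated alike. This includes primal-dual methods with arbitrary step-sizes and centering parameters. If exact leverage scores are also available, $\Omega(\min\{n,\sqrt n\ln(1/\varepsilon)\})$ rounds are still needed, on a second problem with even $n\ge6$ and $m=2n$.

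(4) A bound of the same form holds for every deterministic algorithm that sees the constraints only through slacks and the gradient and Hessian of the logarithmic barrier. Here the problem depends on the algorithm.

The earlier iteration lower bounds for linear programming that we know from the literature concern particular algorithms, or iterates confined to a neighborhood of the central path. Powell [18] showed that Karmarkar's algorithm can take $\Omega(m)$ iterations. Todd and Ye [21] obtained $\Omega(m^{1/3})$ for long-step primal-dual algorithms. The work closest to ours uses redundant Klee–Minty cubes. For path-following methods these give $\sqrt m$ divided by logarithmic factors [5, 6], and for a predictor-corrector method they give $m^{1/2-\delta}$ iterations per constant reduction of the barrier parameter, for each $\delta>0$ [14]. The exponential bounds of [1, 2] assume a neighborhood and use very large data. Our bound needs no neighborhood, and it has the exact order in $m$ and $\varepsilon$ jointly.

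The plan of the proof, in which each step uncovers one new coordinate, comes from Nemirovski and Yudin [15] and Nesterov [16]. So does the rotation argument of §7. Second-order versions for smooth functions appear in [3, 4]. What is new is a polytope whose logarithmic barrier has this chain structure with only two constraints per link.

## 2. Problem

We consider the problem $\langle{\rm D}\rangle$:

$$\text{minimize } c^tx\quad\text{subject to}\quad s(x)\equiv A^tx-b\ge0,$$

where $A=(a_1,\dots,a_m)\in R^{n\times m}$. We assume that

(i) the feasible region is bounded and contains an interior point, that is, a point with $s(x)>0$;

(ii) $c\neq0$.

As in [22], for an interior point $x$ we put

$$D(x)={\rm diag}[s(x)],\qquad B(x)=AD(x)^{-2}A^t,\qquad \eta(x)=AD(x)^{-1}\mathbf 1,$$

$$d_{\rm AF}(x)=-B(x)^{-1}c,\qquad d_{\rm C}(x)=B(x)^{-1}\eta(x).$$

The barrier $\phi(x)=-\sum_\kappa\ln s_\kappa(x)$ has gradient $-\eta(x)$ and Hessian $B(x)$. Its minimizer $x^{(0)}$ is the analytic center. With $x^*$ an optimal solution, the relative gap is

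$$g(x)=\frac{c^tx-c^tx^*}{\Delta},\qquad \Delta=c^tx^{(0)}-c^tx^*>0 .$$

Products, quotients and powers of vectors are taken componentwise. We write $e_\kappa$ for a unit coordinate vector, $\mathbf 1_E$ for the indicator vector of an index set $E$, and $\|\cdot\|$ for the Euclidean norm.

## 3. Two Classes of Interior Point Methods

A **span method** with $N$ steps produces interior points $x^{(0)},\dots,x^{(N-1)}$ and a feasible output $x^{(N)}$ such that

$$x^{(i)}\in x^{(0)}+S_i,\qquad S_i={\rm span}\{d_{\rm AF}(x^{(l)}),\,d_{\rm C}(x^{(l)}) : l<i\}. \tag{3.1}$$

Nothing is assumed about how the coefficients are found. Exact line searches, plane searches and momentum terms are all allowed.

A **reweighting method** keeps a list of vectors in $R^m$, which initially consists of $b$ and $s(x^{(0)})$. Two constraints are *tied* if every listed vector has equal entries at them. A vector is *admissible* if it has equal entries at any two tied constraints. In one *round*, the method chooses an admissible $w>0$ and finitely many pairs $(f,\alpha)$, with $f$ admissible and $\alpha\in R$. For each pair it solves

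$$AWA^td=Af+\alpha c,\qquad W={\rm diag}[w], \tag{3.2}$$

and then it appends the vectors $A^td$ to the list. The output may be any feasible point whose slack vector is admissible.

Applying one function to each component of several admissible vectors gives an admissible vector. The function may depend on arbitrary scalars, such as norms, step-sizes or the optimal value.

In particular, a span method with $N$ steps is a reweighting method with $N$ rounds. Indeed, with $s=s(x^{(i)})$, take $w=s^{-2}$ and the pairs $(0,-1)$ and $(s^{-1},0)$.

Primal-dual methods belong to the class as well. At a possibly infeasible triple $(x,s,y)$ with $s,y>0$, put $\rho=s-s(x)$. The Newton equations are

$$A^t\Delta x-\Delta s=\rho,\qquad A\Delta y=c-Ay,\qquad y\Delta s+s\Delta y=\zeta,$$

where $\zeta$ contains the centering and correction terms. Elimination gives (3.2) with

$$d=\Delta x,\qquad w=y/s,\qquad f=y+(\zeta+y\rho)/s,\qquad\alpha=-1.$$

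If $s(x),s,y,\zeta$ are admissible, then $\Delta s$ and $\Delta y$ are admissible after the round. Thus, from an admissible start, each predictor or corrector step of [12, 13] is one round.

## 4. The Example and Basic Lemmas

Fix $n\ge3$ and $m\ge2n$. Put $x_{n+1}=0$ and

$$\tau_j=\frac{2}{m-2j+2}\quad(2\le j\le n),\qquad \sigma_j(x)=1-\sum_{l=2}^j\tau_lx_l\quad(1\le j\le n).$$

The problem $\langle{\rm L}_{n,m}\rangle$ is to minimize $-x_1$ subject to $s(x)\ge0$, where

$$\begin{aligned}
s_{2j-1}(x)&=\sigma_j(x)+x_{j+1}-x_j &&(1\le j\le n),\\
s_{2j}(x)&=\sigma_j(x)+x_{j+1}+x_j &&(1\le j\le n),\\
s_\kappa(x)&=\sigma_n(x) &&(2n<\kappa\le m).
\end{aligned}\tag{4.1}$$

Thus $b=-\mathbf 1$ and $c=-e_1$. We use the index sets

$$E_j=\{2j-1,2j\},\qquad T_j=\{2j-1,\dots,m\},$$

so that $\tau_j=2/|T_j|$, and the increasing families of subspaces

$$C_j=\{f\in R^m: f\text{ is constant on }T_j\},\qquad V_j=\{x\in R^n:x_l=0\text{ for }l>j\}.$$

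If $T_{n+1}$ is empty, then $C_{n+1}=R^m$. Finally, let

$$p_j=e_{2j}-e_{2j-1}\quad(1\le j\le n),\qquad h_j=\mathbf 1_{E_{j-1}}-\tau_j\mathbf 1_{T_j}\quad(2\le j\le n).$$

Then (4.1) reads

$$s(x)=\mathbf 1+\sum_{j=1}^nx_jv_j,\qquad v_1=p_1,\qquad v_j=h_j+p_j\quad(j\ge2), \tag{4.2}$$

and the rows of $A$ are $v_1^t,\dots,v_n^t$. The vectors $p_j,h_j,v_j$ belong to $C_{j+1}$. For $j\ge2$ they vanish outside $T_{j-1}$.

**Lemma 4.1.** The vectors $\mathbf 1,h_2,\dots,h_n,p_1,\dots,p_n$ are mutually orthogonal, and hence so are $\mathbf 1,v_1,\dots,v_n$. The problem $\langle{\rm L}_{n,m}\rangle$ satisfies (i) and (ii), and $x^{(0)}=0$.

*Proof:* The vectors $p_j$ have disjoint supports. They are orthogonal to $\mathbf 1$ and to every $h_l$, since these are constant on each pair $E_j$. The entries of $h_l$ sum to $2-\tau_l|T_l|=0$. For $j<l$, the vector $h_j$ is constant on the support of $h_l$, so $h_j^th_l=0$.

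It follows that $A$ has rank $n$ and that $\mathbf 1^ts(x)=m$ for all $x$. Hence the feasible region is bounded. Moreover $s(0)=\mathbf 1$ and $\eta(0)=A\mathbf 1=0$. ∎

The next lemma shows that a round uncovers at most one coordinate.

**Lemma 4.2.** Let $1\le j\le n$, let $w,f\in C_j$ with $w>0$, and let $\bar w$ be the value of $w$ on $T_j$. For every $l>j$,

$$Wv_l=\bar wv_l,\qquad v_l^tf=0. \tag{4.3}$$

For every $\alpha$, the solution of (3.2) satisfies $d\in V_j$ and $A^td\in C_{j+1}$.

*Proof:* For $l>j$, the vector $v_l$ vanishes outside $T_j$ and its entries sum to zero. This gives (4.3). By orthogonality and $c_l=0$, the $l$-th equation of (3.2) becomes $\bar w\|v_l\|^2d_l=0$. Hence $d\in V_j$, and $A^td=\sum_{l\le j}d_lv_l\in C_{j+1}$. ∎

We now find the best feasible point in $V_N$. For $1\le N\le n$, define the continued fraction $R_N=r_1^N$ by

$$r_N^N=1,\qquad r_j^N=1+\frac{r_{j+1}^N}{1+\tau_{j+1}r_{j+1}^N}\quad(j=N-1,\dots,1), \tag{4.4}$$

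where the superscript is an index. Put $R_0=0$.

**Lemma 4.3.** The maximum of $x_1$ over the feasible points in $V_N$ is $R_N$. The problem $\langle{\rm L}_{n,m}\rangle$ has a unique optimal solution, at which exactly $n$ constraints are active.

*Proof:* The case $N=0$ is trivial. Let $N\ge1$ and omit the superscript. We claim that every feasible $x\in V_N$ satisfies

$$x_j\le r_j\sigma_j(x)\qquad(1\le j\le N). \tag{4.5}$$

For $j=N$ this is $s_{2N-1}\ge0$. Suppose it holds for $j+1$. Since $\sigma_{j+1}=\sigma_j-\tau_{j+1}x_{j+1}$, we have

$$(1+\tau_{j+1}r_{j+1})x_{j+1}\le r_{j+1}\sigma_j.$$

Then $s_{2j-1}\ge0$ gives $x_j\le\sigma_j+x_{j+1}\le r_j\sigma_j$, proving the claim.

As $\sigma_1=1$, we obtain $x_1\le R_N$. Equality forces equality throughout (4.5), which determines the point:

$$\sigma_j=\prod_{l=2}^j(1+\tau_lr_l)^{-1},\qquad x_j=r_j\sigma_j\qquad(1\le j\le N).$$

At this point $s_{2j-1}=0$ and $s_{2j}=2x_j>0$ for $j\le N$, and all other slacks equal $\sigma_N>0$. So the point is feasible. Taking $N=n$ gives the second assertion. ∎

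**Lemma 4.4.** Let $\omega_0=\min\{n,\sqrt{m/2}\}$. For $0\le N\le n$,

$$1-\frac{R_N}{R_n}\ \ge\ \max\left\{\frac14\Big(1-\frac Nn\Big)e^{-8N/\sqrt m},\ \ 1-\frac{2N}{\omega_0}\right\}. \tag{4.6}$$

*Proof:* We may assume $N\ge1$. Write $r_j=r_j^n$, $q_j=r_j-1$ and $\omega_j=\min\{n-j,\sqrt{m/2-j}\}$. Note that $\omega_j-1\le\omega_{j+1}\le\omega_j$. We first prove by downward induction that

$$\omega_j/2\le q_j\le\omega_j\qquad(1\le j\le n). \tag{4.7}$$

For $j=n$ all three terms vanish. For $j<n$, put $k=1/\tau_{j+1}=m/2-j\ge1$. By (4.4),

$$\frac1{q_j}=\frac1{1+q_{j+1}}+\frac1k .$$

This gives $q_j\le1+q_{j+1}\le n-j$, and also

$$\frac1{q_j}\ge\frac1{1+\sqrt k}+\frac1k\ge\frac1{\sqrt k}.$$

Hence $q_j\le\omega_j$. On the other hand, $1+q_{j+1}\ge(\omega_j+1)/2$ and $\omega_j(\omega_j+1)\le2k$, so

$$\frac1{q_j}\le\frac2{\omega_j+1}+\frac2{\omega_j(\omega_j+1)}=\frac2{\omega_j}.$$

This proves (4.7). Since $R_n=1+q_1$ and $\omega_N\ge(1-N/n)\omega_0$, we obtain

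$$\frac{\omega_0}2\le R_n\le2\omega_0,\qquad q_N\ge\frac{\omega_0}2\Big(1-\frac Nn\Big). \tag{4.8}$$

By (4.4) we have $R_N\le N$, which yields the second bound in (4.6).

For the first bound, observe that the right side of (4.4) is increasing in $r_{j+1}^N$. Therefore $r_j^N\le r_j$, and for $2\le j\le N$,

$$r_{j-1}-r_{j-1}^N=\frac{r_j-r_j^N}{(1+\tau_jr_j)(1+\tau_jr_j^N)}\ge\frac{r_j-r_j^N}{(1+\tau_jr_j)^2}.$$

As $r_N-r_N^N=q_N$, it follows that

$$R_n-R_N\ge q_N\prod_{j=2}^N(1+\tau_jr_j)^{-2}. \tag{4.9}$$

By (4.7), $r_j\le1+\tau_j^{-1/2}$, so

$$1+\tau_jr_j\le1+\sqrt{\tau_j}+\tau_j\le\exp\sqrt{2\tau_j}.$$

Moreover,

$$\sum_{j=2}^N\sqrt{2\tau_j}\le\sqrt2\int_0^N\frac{dt}{\sqrt{m/2-t}}=\frac{2\sqrt2\,N}{\sqrt{m/2}+\sqrt{m/2-N}}\le\frac{4N}{\sqrt m}.$$

Thus the product in (4.9) is at least $e^{-8N/\sqrt m}$. Dividing by $R_n$ and using (4.8) finishes the proof. ∎

## 5. Iteration Bounds for Span Methods and Reweighting Methods

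We can now prove the main lower bound.

**Theorem 5.1.** Let $n\ge3$ and $m\ge2n$. Let $x$ be the output of a reweighting method after $N$ rounds, or of a span method after $N$ steps, on $\langle{\rm L}_{n,m}\rangle$. If $N\le n$, then

$$g(x)\ge\frac14\Big(1-\frac Nn\Big)e^{-8N/\sqrt m}. \tag{5.1}$$

If $0<\varepsilon\le1/2$ and $g(x)\le\varepsilon$, then

$$N\ge\min\Big\{\frac n4,\ \frac{\sqrt m}{24}\ln\frac1\varepsilon\Big\}. \tag{5.2}$$

*Proof:* We may assume $N\le n$. We claim that after $i\le N$ rounds the list is contained in $C_{i+1}$. Initially it consists of $\pm\mathbf 1$. If it is contained in $C_{i+1}$, the constraints in $T_{i+1}$ are tied, so every admissible vector lies in $C_{i+1}$. By Lemma 4.2, the next round appends only vectors in $C_{i+2}$. This proves the claim.

Hence $s(x)\in C_{N+1}$. For $j>N$ we have $2x_j=s_{2j}(x)-s_{2j-1}(x)=0$, so $x\in V_N$. By Lemma 4.3, $g(x)\ge1-R_N/R_n$, and both bounds in (4.6) apply to $g(x)$. The first is (5.1).

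Now suppose $g(x)\le\varepsilon$. If $1/64<\varepsilon\le1/2$, the second bound gives

$$N\ge\omega_0/4=\min\{n/4,\sqrt{m/32}\}.$$

This implies (5.2), because $\sqrt{32}\,\ln64<24$. If $\varepsilon\le1/64$, then either $N>n/2$, or (5.1) gives

$$N\ge\frac{\sqrt m}8\ln\frac1{8\varepsilon}\ge\frac{\sqrt m}{16}\ln\frac1\varepsilon .$$

In both cases (5.2) holds. ∎

Natural primal-dual starting points are admissible here. The infeasible start $x=0$, $s=\mathbf 1$, $y=\mu\mathbf 1$ is admissible at once. After one round, so is $y=\mu\mathbf 1-p_1/2$. This vector satisfies $Ay=c$, and $\|ys/\mu-\mathbf 1\|$ is arbitrarily small for large $\mu$.

We next show that (5.2) has the correct order.

**Lemma 5.2.** For every problem satisfying (i) and (ii) and every $\varepsilon>0$, some span method attains $g\le\varepsilon$ in at most $n$ steps.

*Proof:* As long as $x^{(0)}+S_i$ contains an interior point at which $d_{\rm AF}$ or $d_{\rm C}$ lies outside $S_i$, take that point as $x^{(i)}$. For $i=0$ the point $x^{(0)}$ qualifies. Each such choice increases the dimension, so the process stops at some $i\le n$.

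For $t>0$, let $x$ minimize $tc^tx+\phi(x)$ over the interior points in $x^{(0)}+S_i$. The vector $\eta(x)-tc$ is orthogonal to $S_i$, while

$$B(x)^{-1}(\eta(x)-tc)=d_{\rm C}(x)+td_{\rm AF}(x)\in S_i.$$

Since $B(x)$ is positive definite, $\eta(x)=tc$. Then $y=s(x)^{-1}/t$ satisfies $Ay=c$ and $y>0$, so $c^tx-c^tx^*\le y^ts(x)=m/t$. Take $t$ large and $x^{(i)}=x$. ∎

This lemma is an existence statement and gives no efficient rule. Let $K(n,m,\varepsilon)$ be the least $N$ such that, on every problem of size $(n,m)$ satisfying (i) and (ii), some span method attains $g\le\varepsilon$ in at most $N$ steps.

**Theorem 5.3.** For $n\ge3$, $m\ge2n$ and $0<\varepsilon\le1/2$,

$$\min\Big\{\frac n4,\ \frac{\sqrt m}{24}\ln\frac1\varepsilon\Big\}\ \le\ K(n,m,\varepsilon)\ \le\ \min\Big\{n,\ 22\sqrt m\,\ln\frac1\varepsilon\Big\}.$$

*Proof:* The lower bound is Theorem 5.1. The upper bound follows from Lemma 5.2 and from the path-following estimate, Lemma A.1 in the Appendix. ∎

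Thus, for $e^{-n/\sqrt m}\le\varepsilon\le1/2$, short-step path following is worst-case optimal among span methods up to an absolute constant.

We turn to the consequence for local convergence.

**Corollary 5.4.** Consider $\langle{\rm L}_{n,2n}\rangle$ with $n\ge400$, and let $0<\delta\le1/2$. Suppose that for every interior $x$ with $g(x)\le\delta$ there is an interior or optimal point

$$x^+\in x+{\rm span}\{d_{\rm AF}(x),d_{\rm C}(x)\}\quad\text{with}\quad g(x^+)\le g(x)/2.$$

Then $\delta\le e^{-\sqrt n/63}$.

*Proof:* Otherwise, Lemma A.1 reaches an interior point with $g\le\delta$ in fewer than $22\sqrt2\,n/63<n/2$ steps. Continue with the steps $x\mapsto x^+$. By (5.1), the optimum is not reached before step $n$. We obtain a span method with $g(x^{(n-1)})\le2^{-n/2}$. But (5.1) gives $g(x^{(n-1)})\ge e^{-\sqrt{32n}}/(4n)$, which is larger for $n\ge400$. ∎

After $x^*$ is translated to the origin, the example satisfies all the assumptions of [22]. The proofs of Theorems 5.2 and 7.4 there, together with Remark 4.5 there, give estimates $g(x^+)\le Mg(x)^2$ for $g(x)\le\delta_0$. They apply to the iteration by $-d_{\rm C}$ and to Iri and Imai's method. On the problems of Corollary 5.4, any such estimate must have

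$$\min\{\delta_0,\ 1/(2M),\ 1/2\}\le e^{-\sqrt n/63},$$

however the two coefficients are chosen.

## 6. Methods Using Leverage Scores

The leverage scores of a weight vector $w>0$ are

$$\ell_\kappa(w)=w_\kappa\,a_\kappa^t(AWA^t)^{-1}a_\kappa\qquad(1\le\kappa\le m).$$

They underlie Vaidya's volumetric barrier [23] and the method of Lee and Sidford [11], which uses $\sqrt n\ln(1/\varepsilon)$ linear solves up to polylogarithmic factors. Leverage scores can separate tied constraints of (4.1), so we need a second example.

In this section each round also appends $\ell(w)$ to the list. For instance, Vaidya's Newton-like step takes two rounds. The first computes $\ell=\ell(s^{-2})$, and the second uses $w=\ell/s^2$ and $f=\ell/s$. Estimation of the scores by random projections, as in [11], is outside this model.

Let $k\ge3$, and take the notation of §4 for $\langle{\rm L}_{k,2k}\rangle$. Put

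$$u_1=\mathbf 1,\qquad u_j=h_j-(1+\tau_j)p_j\quad(2\le j\le k).$$

Since $\|h_j\|^2=2(1+\tau_j)$ and $\|p_j\|^2=2$, Lemma 4.1 shows that $v_1,\dots,v_k,u_1,\dots,u_k$ is an orthogonal basis of $R^{2k}$. Hence

$$\sum_{l=1}^k\Big(\frac{v_{l\kappa}^2}{\|v_l\|^2}+\frac{u_{l\kappa}^2}{\|u_l\|^2}\Big)=1\qquad(1\le\kappa\le2k). \tag{6.1}$$

Like $v_j$, the vector $u_j$ lies in $C_{j+1}$, and for $j\ge2$ it vanishes outside $T_{j-1}$.

Let $V=(v_1,\dots,v_k)$ and $U=(u_1,\dots,u_k)$. The problem $\langle{\rm M}_n\rangle$ has $n=2k$ variables $(x,z)$ and $2n$ constraints:

$$\text{minimize }-x_1\quad\text{subject to}\quad \mathbf 1+Vx+Uz\ge0,\quad \mathbf 1+Vx-Uz\ge0. \tag{6.2}$$

The coefficient vectors $(v_l,v_l)$ and $(u_l,-u_l)$ are mutually orthogonal, and the entries of each sum to zero. As in Lemma 4.1, the feasible region is bounded and its analytic center is the origin. Its projection on the $x$-space is the feasible region of $\langle{\rm L}_{k,2k}\rangle$, so the optimal value is $-R_k$. Put $\widetilde C_j=\{(f,f):f\in C_j\}$.

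**Lemma 6.1.** Let $1\le j\le k$. If the weights and the vectors $f$ of a round on $\langle{\rm M}_n\rangle$ lie in $\widetilde C_j$, then all appended vectors, including the leverage scores, lie in $\widetilde C_{j+1}$.

*Proof:* For weights $(w,w)$, the matrix in (3.2) is block diagonal, with blocks $2V^tWV$ and $2U^tWU$. For a vector $(f,f)$, the right side is $(2V^tf-\alpha e_1,\,0)$. Thus the $z$-part of the solution vanishes, and Lemma 4.2 applies to the $x$-part.

The leverage score of either copy of constraint $\kappa$ is

$$\frac{w_\kappa}2\Big[V(V^tWV)^{-1}V^t+U(U^tWU)^{-1}U^t\Big]_{\kappa\kappa}. \tag{6.3}$$

For $l>j$ we have $Wv_l=\bar wv_l$ and $Wu_l=\bar wu_l$. So each of $V^tWV$ and $U^tWU$ is the direct sum of a leading $j\times j$ block and a diagonal block, whose entries are $\bar w\|v_l\|^2$ or $\bar w\|u_l\|^2$.

Let $\kappa\in T_{j+1}$. Then $w_\kappa=\bar w$, and the first $j$ entries of row $\kappa$ of $V$ and of $U$ do not depend on $\kappa$. Hence the leading blocks contribute a constant to (6.3). By (6.1), the diagonal blocks contribute

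$$\frac12\sum_{l>j}\Big(\frac{v_{l\kappa}^2}{\|v_l\|^2}+\frac{u_{l\kappa}^2}{\|u_l\|^2}\Big)=\frac12-\frac12\sum_{l\le j}\Big(\frac{v_{l\kappa}^2}{\|v_l\|^2}+\frac{u_{l\kappa}^2}{\|u_l\|^2}\Big),$$

which is also constant on $T_{j+1}$. ∎

**Theorem 6.2.** Let $n\ge6$ be even. On $\langle{\rm M}_n\rangle$, the output of a reweighting method with exact leverage scores after $N\le n/2$ rounds has relative gap at least

$$\frac14\Big(1-\frac{2N}n\Big)e^{-8N/\sqrt n}.$$

Reaching relative gap $\varepsilon\le1/2$ requires at least $\min\{n/8,\ \sqrt n\ln(1/\varepsilon)/24\}$ rounds.

*Proof:* By Lemma 6.1 and induction, the slack vector of the output $(x,z)$ lies in $\widetilde C_{N+1}$. Hence $Uz=0$, and $\mathbf 1+Vx$ is a nonnegative vector in $C_{N+1}$. The rest of the proof of Theorem 5.1 now applies to $\langle{\rm L}_{k,2k}\rangle$ with $k=n/2$. ∎

## 7. Methods Using the Gradient and Hessian of the Barrier

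One might try to use $\eta(x)$ and $B(x)$ in some other way than by forming $d_{\rm AF}$ and $d_{\rm C}$. Consider a deterministic algorithm that is given $n$, $m$, $c$, the optimal value and the analytic center. At each point $\xi\in R^n$ that it queries, it receives $s(\xi)$, and also $\eta(\xi)$ and $B(\xi)$ if $\xi$ is interior. It has no other access to $A$, but its computations are unrestricted.

**Theorem 7.1.** Let $n\ge3$, $m\ge2n$ and $2N+2\le n$. For every such algorithm making $N$ queries, there is a problem of size $(n,m)$, satisfying (i) and (ii), on which its output is infeasible or has relative gap at least

$$\frac14\Big(1-\frac{2N+2}n\Big)e^{-16(N+1)/\sqrt m}.$$

*Proof:* Take $v_l$ from $\langle{\rm L}_{n,m}\rangle$ and put $\hat v_l=v_l/\|v_l\|$. For an orthonormal basis $z_1,\dots,z_n$ of $R^n$ with $z_1=e_1$, consider

$$\text{minimize }-\xi_1\quad\text{subject to}\quad s(\xi)=\mathbf 1+\sum_{l=1}^n(z_l^t\xi)\,\hat v_l\ge0. \tag{7.1}$$

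The substitution $x_l=z_l^t\xi/\|v_l\|$ turns this into $\langle{\rm L}_{n,m}\rangle$ and preserves relative gaps. The information given to the algorithm at the start does not depend on the basis.

Let $j<n$ and $\xi\in{\rm span}\{z_1,\dots,z_j\}$. Then $s=s(\xi)$ lies in $C_{j+1}$ and is determined by $\xi,z_1,\dots,z_j$. Suppose $s>0$, and let $\bar s$ be its value on $T_{j+1}$. By (4.3),

$$\eta(\xi)=\sum_{l\le j+1}(\hat v_l^ts^{-1})\,z_l,$$

$$B(\xi)=\sum_{l,l'\le j+1}\big(\hat v_l^tD(\xi)^{-2}\hat v_{l'}\big)\,z_lz_{l'}^t+\bar s^{-2}\Big(I-\sum_{l\le j+1}z_lz_l^t\Big).$$

Thus the whole answer at $\xi$ depends on the basis only through $z_1,\dots,z_{j+1}$.

We choose the basis while the algorithm runs. Before query $i$, the vectors $z_1,\dots,z_{2i-1}$ have been fixed. Extend them orthonormally by $z_{2i}$ so that the query lies in ${\rm span}\{z_1,\dots,z_{2i}\}$, and then by any $z_{2i+1}$. The answer is now determined, and it remains correct for every completion of the basis.

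After $N$ queries, choose $z_{2N+2}$ so that the output lies in ${\rm span}\{z_1,\dots,z_{2N+2}\}$, and complete the basis. Being deterministic, the algorithm repeats this run on the resulting problem (7.1). Its output corresponds to a point of $V_{2N+2}$, and Lemmas 4.3 and 4.4 give the bound. ∎

## 8. Conclusion

For $m\ge2n$ and a start at the analytic center, the worst-case number of steps needed by the best combinations of $d_{\rm AF}$ and $d_{\rm C}$ has order $\min\{n,\sqrt m\ln(1/\varepsilon)\}$. The quadratic convergence proved by Tsuchiya and Tanabe therefore cannot be turned into a better global rate by changing the coefficients, as long as the number of steps is small compared with $n$. This is already so on nondegenerate problems whose entries have $O(\log m)$ bits.

These are bounds for classes of methods, and the examples themselves are easily solved by (4.4). The proofs rely on exact ties between constraints. They do not cover rounding errors, arbitrary starting points, or randomized operations that break the ties, such as the coordinate updates of Jiang, Kyng and Zöcklein [10]. We have not determined the order of $K(n,m,\varepsilon)$ for $m<2n$.

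## Reference

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM Journal on Applied Algebra and Geometry*, Vol. 2 (1018 = 2018), pp. 140-178.

[2] X. Allamigeon, S. Gaubert and N. Vandame: No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial. arXiv:2201.02186 (2022).

[3] Y. Arjevani, O. Shamir and R. Shiff: Oracle Complexity of Second-Order Methods for Smooth Convex Optimization. *Mathematical Programming*, Vol. 178 (2019), pp. 327-360.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford: Lower Bounds for Finding Stationary Points I. *Mathematical Programming*, Vol. 184 (2020), pp. 71-120.

[5] A. Deza, E. Nematollahi and T. Terlaky: How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds. *Mathematical Programming*, Vol. 113 (2008), pp. 1-14.

[6] A. Deza, T. Terlaky and Y. Zinchenko: Central Path Curvature and Iteration-Complexity for Redundant Klee–Minty Cubes. *Advances in Applied Mathematics and Global Optimization*, Springer, 2009, pp. 223-256.

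[7] C. C. Gonzaga: Search Directions for Interior Linear-Programming Methods. *Algorithmica*, Vol. 6 (1991), pp. 153-181.

[8] D. den Hertog and C. Roos: A Survey of Search Directions in Interior Point Methods for Linear Programming. *Mathematical Programming*, Vol. 52 (1991), pp. 481-509.

[9] M. Iri and H. Imai: A Multiplicative Barrier Function Method for Linear Programming. *Algorithmica*, Vol. 1 (1986), pp. 455-482.

[10] S. Jiang, R. Kyng and G. Zöcklein: Solving Linear Programs in Truly Matrix Multiplication Time. arXiv:2612.24403 (2026).

[11] Y. T. Lee and A. Sidford: Solving Linear Programs with $\tilde O(\sqrt{\rm rank})$ Linear System Solves. arXiv:1910.08033 (2019).

[12] S. Mehrotra: On the Implementation of a Primal-Dual Interior Point Method. *SIAM Journal on Optimization*, Vol. 2 (1992), pp. 575-601.

[13] S. Mizuno, M. J. Todd and Y. Ye: On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming. *Mathematics of Operations Research*, Vol. 18 (1993), pp. 964-981.

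[14] M. Mut and T. Terlaky: A Tight Iteration-Complexity Upper Bound for the MTY Predictor-Corrector Algorithm via Redundant Klee–Minty Cubes. Optimization Online (2014).

[15] A. S. Nemirovski and D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Yu. Nesterov: *Lectures on Convex Optimization*. Springer, 2018.

[17] Yu. Nesterov: Set-Limited Functions and Polynomial-Time Interior-Point Methods. *Journal of Optimization Theory and Applications*, Vol. 202 (2024).

[18] M. J. D. Powell: On the Number of Iterations of Karmarkar's Algorithm for Linear Programming. *Mathematical Programming*, Vol. 62 (1993), pp. 153-197.

[19] J. Renegar: A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming. *Mathematical Programming*, Vol. 40 (1988), pp. 59-93.

[20] C. Roos and J.-Ph. Vial: A Polynomial Method of Approximate Centers for Linear Programming. *Mathematical Programming*, Vol. 54 (1992), pp. 295-305.

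[21] M. J. Todd and Y. Ye: A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms. *Annals of Operations Research*, Vol. 62 (1996), pp. 233-252.

[22] T. Tsuchiya and K. Tanabe: Local Convergence Properties of New Methods in Linear Programming. *Journal of the Operations Research Society of Japan*, Vol. 33, No. 1 (1990).

[23] P. M. Vaidya: A New Algorithm for Minimizing Convex Functions over Convex Sets. *Mathematical Programming*, Vol. 73 (1996), pp. 291-341.

[24] H. Yamashita: A Polynomially and Quadratically Convergent Method for Linear Programming. Technical Report, Mathematical Systems Institute Inc., Tokyo, 1986.

## Appendix

We give the path-following bound in the form used in §5, with $\ln(1/\varepsilon)$ in place of the usual $\ln(m/\varepsilon)$. The argument is not new. The Newton estimate is that of Roos and Vial [20], and the treatment of the initial phase follows an idea of Nesterov [17].

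**Lemma A.1.** For every problem satisfying (i) and (ii) and every $0<\varepsilon\le1/2$, some span method reaches an interior point with $g\le\varepsilon$ in at most $22\sqrt m\ln(1/\varepsilon)$ steps.

*Proof:* Put $\|u\|_x^*=(u^tB(x)^{-1}u)^{1/2}$ and $\lambda(x,t)=\|tc-\eta(x)\|_x^*$. Since $D^{-1}A^tB^{-1}AD^{-1}$ is an orthogonal projection,

$$\|AD(x)^{-1}f\|_x^*\le\|f\|\quad\text{for all } f\in R^m. \tag{A.1}$$

In particular, $\|\eta(x)\|_x^*\le\sqrt m$.

Suppose $t>0$ and $\lambda(x,t)<1$. Let

$$d=d_{\rm C}(x)+td_{\rm AF}(x),\qquad v=D(x)^{-1}A^td,\qquad y=\frac{\mathbf 1-v}{t\,s(x)}.$$

Then $\|v\|=\lambda(x,t)$, so $s(x+d)=s(x)(\mathbf 1+v)>0$. Also $y>0$ and $Ay=c$. Applying (A.1) at $x+d$ to the vector $t\,s(x+d)\,y-\mathbf 1=-v^2$, and using weak duality, we get

$$\lambda(x+d,t)\le\lambda(x,t)^2,\qquad c^tx-c^tx^*\le y^ts(x)\le\frac{2m}t. \tag{A.2}$$

Starting from $t_0=0$, define

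$$\nu_i=\|c\|_{x^{(i)}}^*,\qquad t_{i+1}=t_i+\frac2{9\nu_i},\qquad x^{(i+1)}=x^{(i)}+d_{\rm C}(x^{(i)})+t_{i+1}d_{\rm AF}(x^{(i)}).$$

We have $\lambda(x^{(0)},0)=0$. If $\lambda(x^{(i)},t_i)\le1/9$, then $\lambda(x^{(i)},t_{i+1})\le1/3$, and (A.2) gives $\lambda(x^{(i+1)},t_{i+1})\le1/9$. Thus all iterates are interior and satisfy this bound.

With $B$ and $\eta$ evaluated at $x^{(i)}$,

$$c^tx^{(i)}-c^tx^{(i+1)}=(t_{i+1}-t_i)\nu_i^2+c^tB^{-1}(t_ic-\eta)\ge\frac{\nu_i}9 .$$

Hence $\sum_i\nu_i\le9\Delta$. By the Cauchy–Schwarz inequality,

$$J^2\le\sum_{i<J}\nu_i\ \sum_{i<J}\frac1{\nu_i}\le\frac{81}2\,\Delta\,t_J .$$

For $J=\lceil9\sqrt m\rceil$ this gives $t_J\ge2m/\Delta$.

Furthermore, $t_i\nu_i\le\sqrt m+1/9\le\frac{10}9\sqrt m$, so

$$t_{i+1}\ge\Big(1+\frac1{5\sqrt m}\Big)t_i\ge e^{1/(6\sqrt m)}\,t_i .$$

After $\lceil6\sqrt m\ln(1/\varepsilon)\rceil$ further steps we have $t_i\ge2m/(\varepsilon\Delta)$, and (A.2) gives $g(x^{(i)})\le\varepsilon$. The total number of steps is at most

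$$11\sqrt m+6\sqrt m\ln(1/\varepsilon)\le22\sqrt m\ln(1/\varepsilon),$$

because $\ln(1/\varepsilon)\ge\ln2$. ∎
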